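# Sharp instability limits for the co-design of controller and routing redundancy with delayed acknowledgements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how unstable a discrete-time LTI plant can be and still be stabilized in mean square by state feedback through redundant routing paths. Each path has a fixed delay and i.i.d. losses, the actuator adds the packets it receives, and there is no process noise. For independent paths with per-packet acknowledgements we compute two constants $\zeta$ and $Z$. Every stabilizable plant whose Mahler measure satisfies $\mathcal M^2<\zeta$ can be stabilized over the network. No plant with $m$ inputs and $\mathcal M^2\ge Z^m$ can, whatever the controller and the routing policy. Neither constant can be improved. For fixed acknowledgement delays, $Z$ is the independence polynomial of an interval graph. For equally lossy paths it is linear in the number of paths without acknowledgements, and it can be exponential with them. Finally, paths that share one lossy first hop and have sufficiently separated delays reach the exponential limit with no acknowledgements at all.

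## 1. Introduction

A wireless control network usually offers several routes from the controller to the actuator, and these differ in delay and reliability. Di Girolamo et al. (2015) proposed to send a different command along each route, to let the actuator add the commands that arrive, and to design commands and routing together through an LQR problem. They showed by example that this can be much better than using one route, and they left acknowledgements with finite delay to future work. We ask how far this architecture can be pushed, with or without acknowledgements. We measure the instability of a plant by its Mahler measure $\mathcal M$, the product of the moduli of its unstable eigenvalues.

For one input and one undelayed path with loss probability $p$, the exact condition for stabilization is $\mathcal M^2<1/p$ (Elia, 2005; Schenato et al., 2007). Xiao et al. (2012) extend it to one channel per input, with resources allocated among the channels. With delays, the known criteria are tests for a given plant: Riccati equations for one delayed path (Tan et al., 2015) or several input delays (Li and Zhang, 2016), and eigenvalue problems for LTI control over channels with random delays (Li et al., 2024). Ranade and Sahai (2019) give a one-step formula for the capacity of a memoryless actuation channel driving a scalar plant. Mesquita et al. (2012) study redundant copies with a common delay, Gupta et al. (2009) allow the network nodes to process data, and Di Girolamo and D'Innocenzo (2019) give a suboptimal co-design for WirelessHART. To our knowledge, sharp limits over all plants were not known for paths with unequal delays whose packets can be acknowledged in flight.

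Section 2 adds acknowledgements to the model of Di Girolamo et al. (2015), keeping independent lossy paths, state feedback and the absence of process noise. Section 3 states the problem and defines $\zeta$ and $Z$.

Section 4 contains the main result. We prove a lower bound on the LQR cost, valid for all controllers and all static or dynamic routing policies, which makes $\mathcal M^2<Z^m$ necessary for stabilization. We then construct plants for which this condition is also sufficient. Write $s_i=(1-p_i)/p_i$, where $p_i$ is the loss probability of path $i$. Without acknowledgements $Z=1+\sum_i s_i$, and acknowledgements can raise $Z$ as far as $\prod_i(1+s_i)$. The main tool is a determinant inequality that prevents packets due at different times from helping one another.

Section 5 shows that $\mathcal M^2<\zeta$ is sufficient for every stabilizable plant and necessary for scalar plants. Thus, for a given Mahler measure, the scalar plant is the hardest. For one path without acknowledgements, the scalar threshold is that of Tan et al. (2015).

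Section 6 drops independence. Redundancy is commonly expected to work best on uncorrelated paths. In this architecture, however, a fast path can reveal the fate of the packets on slower paths that are correlated with it. For sufficiently separated delays we obtain the exact limit, which is exponential in the number of paths.

## 2. Network Modeling

There are $r$ paths. Path $i$ has an integer delay $d_i\ge0$, a loss probability $p_i\in(0,1)$ and delivery odds $s_i=(1-p_i)/p_i$. Let $D=\max_i d_i$. The packet $(i,k)$ is sent on path $i$ at time $k\ge0$, carries the payload $u_i(k)\in\mathbb R^m$, and is *due* at time $k+d_i$. Its fate $\beta_{i,k}$ is $0$ with probability $p_i$ and $1$ otherwise. The plant is

$$
x(k+1)=Ax(k)+Bw(k),\qquad w(k)=\sum_{i=1}^r\beta_{i,k-d_i}\,u_i(k-d_i), \tag{1}
$$

with $x(k)\in\mathbb R^n$ and $u_i(k)=0$ for $k<0$.

Each packet generates finite-valued *reports* $y_{i,k}(1),\dots,y_{i,k}(d_i+1)$. The report of age $j$ reaches the controller at time $k+j$, and the last report is $\beta_{i,k}$ itself. Reports do not depend on the payloads. The report vectors of different packets are independent, and their law depends only on the path.

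Let $\mathcal F_k$ be generated by the reports received up to time $k$. A controller is *admissible* if each $u_i(k)$ is $\mathcal F_k$-measurable; it may also depend on $x(0)$. Since $x(k)$ is $\mathcal F_k$-measurable, this includes all nonlinear state feedback. It also includes dynamic routing, because leaving a path unused has the same effect as sending zero.

The stabilizing controllers below use only the plant state and reports of age at most $d_i$. Our stabilizability results therefore remain valid if the last report is late or absent.

The reports enter the results through the following quantities. Set

$$
\mu_{i,k}(j)=\frac{E[\beta_{i,k}\mid y_{i,k}(1),\dots,y_{i,k}(j)]}{1-p_i},\qquad
\xi_{i,k}(j)=\mu_{i,k}(j)-\mu_{i,k}(j-1),\qquad
\nu_{ij}=E\,\xi_{i,k}(j)^2 . \tag{2}
$$

Here $\mu_{i,k}(0)=1$, and $\mu_{i,k}(j)$ is kept constant for $j\ge d_i+1$. Sums over $j$ run from $1$ to $d_i+1$ unless stated otherwise. Since $\mu_{i,k}$ is a martingale, $\sum_j\nu_{ij}=1/s_i$. Three cases are of particular interest.

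- *Fixed acknowledgement delay.* Nothing is reported before age $\tau_i\in\{1,\dots,d_i+1\}$, when the fate is revealed. Then $\nu_{i\tau_i}=1/s_i$ and the other $\nu_{ij}$ vanish.
- *No acknowledgements.* This is the case $\tau_i=d_i+1$, and it is the setting of Di Girolamo et al. (2015).
- *Loss notifications from intermediate hops.* Suppose that the early reports say only whether a loss has been notified, and that notifications are truthful. Let $q_i(j)$ be the probability that no loss is known at age $j$. Then $\nu_{ij}=1/q_i(j)-1/q_i(j-1)$.

## 3. Problem Formulation

Write $|z|_K^2=z'Kz$. For weights $M,R\succeq0$ and $Q\succ0$, the LQR cost is

$$
J_N=E\Big\{\sum_{k=0}^{N-1}\big(|x(k)|_M^2+|u(k)|_R^2\big)+|x(N)|_Q^2\Big\},
$$

where $u(k)$ stacks the payloads. The plant is *mean-square stabilizable* if, for every $x(0)$, some admissible controller gives $E|x(k)|^2\to0$. Its Mahler measure is $\mathcal M(A)=\prod_\lambda\max(1,|\lambda|)$, the product being over the eigenvalues of $A$ with multiplicity.

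**Problem 1.** Given the network, find the largest $c$ such that every stabilizable pair $(A,B)$ with $\mathcal M(A)^2<c$ is mean-square stabilizable. Find also the smallest $c$ such that every mean-square stabilizable plant with $m$ inputs has $\mathcal M(A)^2<c$.

The first constant will be the root $\zeta>1$ of

$$
\zeta=1+\sum_{i=1}^r\Big(\sum_j\nu_{ij}\zeta^{\,j-1}\Big)^{-1}. \tag{3}
$$

The root exists and is unique because the right side exceeds $1$ and is continuous and nonincreasing in $\zeta$. The second constant will be $Z^m$, where

$$
Z_0=1,\qquad Z_{t+1}=Z_t+\sum_{i:\,d_i=t}\Big(\sum_j\frac{\nu_{ij}}{Z_{t+1-j}}\Big)^{-1},\qquad Z=Z_{D+1}. \tag{4}
$$

The sequence $Z_t$ is nondecreasing and equals $Z$ for $t>D$.

For fixed acknowledgement delays, let $I_i=\{d_i-\tau_i+1,\dots,d_i\}$. These are the values of the remaining travel time at which a packet on path $i$ is still unacknowledged. Then

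$$
Z=\sum_{\substack{S\subseteq\{1,\dots,r\}\\ I_i,\ i\in S,\ \text{pairwise disjoint}}}\ \prod_{i\in S}s_i . \tag{5}
$$

Indeed, (4) becomes $Z_{t+1}=Z_t+\sum_{i:\,d_i=t}s_iZ_{t+1-\tau_i}$. The sum in (5), restricted to intervals inside $\{0,\dots,t-1\}$, obeys the same recursion, because a disjoint family has at most one interval ending at $t$. Thus $Z$ is the independence polynomial of the interval graph of the $I_i$, evaluated at the delivery odds. Without acknowledgements every interval contains $0$, so $Z=1+\sum_i s_i$.

## 4. The limit of co-design over independent paths

We first solve a terminal-cost problem. The argument is a standard completion of squares along a martingale, similar to variance-optimal hedging (Schweizer, 1995).

**Theorem 1.** *Let $\mathcal S$ be a set of packets $(i,k)$ with $k+d_i<N$. To each of them assign a matrix $G_{i,k}$ with $n$ rows and full column rank, and let its payload have the matching dimension. Define $W_N=Q^{-1}$ and, for $k=N-1,\dots,0$,*

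$$
H_{i,k}=\sum_j\nu_{ij}\,G_{i,k}'W_{k+j}^{-1}G_{i,k},\qquad
W_k=W_{k+1}+\sum_{i:\,(i,k)\in\mathcal S}G_{i,k}H_{i,k}^{-1}G_{i,k}' . \tag{6}
$$

*Then, for every $z\in\mathbb R^n$,*

$$
\min_{u\ \mathrm{admissible}}E\Big|z+\sum_{(i,k)\in\mathcal S}\beta_{i,k}G_{i,k}u_i(k)\Big|_Q^2=z'W_0^{-1}z .
$$

*The minimum is attained by payloads that are linear in $z$ and depend only on reports of packets in $\mathcal S$.*

*Proof.* For $W\succ0$ and $H_i\succ0$, put $W_+=W+\sum_iG_iH_i^{-1}G_i'$. Then

$$
\min_v\Big\{\Big|z+\sum_iG_iv_i\Big|^2_{W^{-1}}+\sum_i|v_i|^2_{H_i}\Big\}=|z|^2_{W_+^{-1}},
\quad\text{attained at } v_i=-H_i^{-1}G_i'W_+^{-1}z. \tag{7}
$$

All sums below are restricted to $\mathcal S$. Set $v_i(k)=(1-p_i)u_i(k)$ and

$$
z(k)=z+\sum_{i}\sum_{h<k}\mu_{i,h}(k-h)\,G_{i,h}v_i(h).
$$

Then $z(0)=z$, the vector $z(N)$ is the one in the statement, and

$$
z(k+1)=z(k)+\sum_iG_{i,k}v_i(k)+\sum_{i,j}\xi_{i,k+1-j}(j)\,G_{i,k+1-j}\,v_i(k+1-j).
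$$

The increments $\xi$ in the last sum belong to different packets. Given $\mathcal F_k$, they are therefore independent and centred, while everything else on the right is $\mathcal F_k$-measurable. Moreover, $v_i(h)$ is independent of the reports of packet $(i,h)$. Hence, for any fixed $K\succeq0$,

$$
E|z(k+1)|_K^2=E\Big|z(k)+\sum_iG_{i,k}v_i(k)\Big|_K^2+\sum_{i,j}\nu_{ij}\,E|G_{i,k+1-j}\,v_i(k+1-j)|_K^2. \tag{8}
$$

Take $K=W_{k+1}^{-1}$. By (7), the first term on the right is at least

$$
E|z(k)|^2_{W_k^{-1}}-\sum_iE|v_i(k)|^2_{H_{i,k}}.
$$

Now sum over $k<N$. The terms in $v$ cancel by the definition of $H_{i,k}$, leaving $E|z(N)|_Q^2\ge z'W_0^{-1}z$. Equality holds for $v_i(k)=-H_{i,k}^{-1}G_{i,k}'W_k^{-1}z(k)$. ∎

**Theorem 2.** *Consider the network of Section 2 and plants with $m\ge1$ inputs.*

*(a) If $A$ is invertible, there is $P_N\succ0$ such that $J_N\ge x(0)'P_Nx(0)$ for every $x(0)$ and every admissible controller, and*

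$$
\det P_N\ \ge\ \det Q\,\Big(\frac{(\det A)^2}{Z^m}\Big)^N .
$$

*(b) Every mean-square stabilizable plant satisfies $\mathcal M(A)^2<Z^m$.*

*(c) For every $a>1$ there is a controllable plant of order $m(D+1)$, with $\mathcal M(A)=a^m$, that is mean-square stabilizable if and only if $\mathcal M(A)^2<Z^m$.*

*Proof.* Steps 1 and 2 prove (a), Step 3 proves (b), and Step 4 proves (c). We use the inequality

$$
\frac{\det(V+\Delta)}{\det V}\le\frac{\det(U+\Delta)}{\det U}
\qquad\text{for } 0\prec U\preceq V,\ \Delta\succeq0. \tag{9}
$$

It holds because the left side equals $\det(I+\Delta^{1/2}V^{-1}\Delta^{1/2})$ and $V^{-1}\preceq U^{-1}$.

*Step 1: separating the due times.* The case $B=0$ is trivial. Otherwise, factor $B=B_0T$ with $B_0$ of full column rank, and regard $Tu_i$ as the payload. Since $Z\ge1$, we may thus assume that $B$ has rank $m$.

Apply Theorem 1 to all packets due before $N$, with $z=A^Nx(0)$ and $G_{i,k}=G_{k+d_i}$, where $G_l=A^{N-1-l}B$. This gives $J_N\ge x(0)'P_Nx(0)$ with $P_N=(A^N)'W_0^{-1}A^N$. It remains to prove that $\det W_0/\det W_N\le Z^{mN}$.

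For each due time $l<N$ define the $m\times m$ matrices

$$
Y_{l,t}=\big(G_l'W_{l+1-t}^{-1}G_l\big)^{-1}\quad(0\le t\le l+1),\qquad
C_{l,t}=\sum_{i:\,d_i=t}\Big(\sum_j\nu_{ij}Y_{l,t+1-j}^{-1}\Big)^{-1}\quad(0\le t\le l). \tag{10}
$$

Then (6) reads

$$
W_k=W_{k+1}+\sum_{l=k}^{N-1}G_lC_{l,l-k}G_l' .
$$

Add the terms of this sum one at a time and apply (9) to each. This gives

$$
\frac{\det W_k}{\det W_{k+1}}
\le\prod_{l=k}^{N-1}\frac{\det(W_{k+1}+G_lC_{l,l-k}G_l')}{\det W_{k+1}}
=\prod_{l=k}^{N-1}\frac{\det(Y_{l,l-k}+C_{l,l-k})}{\det Y_{l,l-k}} .
$$

Multiplying over $k$ and grouping the factors by $l$, we obtain

$$
\frac{\det W_0}{\det W_N}\le\prod_{l=0}^{N-1}\Pi_l,\qquad
\Pi_l=\prod_{t=0}^{l}\frac{\det(Y_{l,t}+C_{l,t})}{\det Y_{l,t}} . \tag{11}
$$

We also have $W_{l-t}\succeq W_{l+1-t}+G_lC_{l,t}G_l'$. The identity

$$
\big(G'(W+GCG')^{-1}G\big)^{-1}=(G'W^{-1}G)^{-1}+C
$$

therefore yields

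$$
Y_{l,t+1}\succeq Y_{l,t}+C_{l,t}. \tag{12}
$$

*Step 2: each due time contributes at most $Z^m$.* The slack in (12) comes from packets due at other times. We show that it cannot raise $\Pi_l$ above $Z^m$. Fix $l$, drop it from the notation, and put

$$
\hat Y_{t+1}=Y_t+C_t,\qquad \Delta_{t+1}=Y_{t+1}-\hat Y_{t+1}\succeq0,\qquad
U_0=Y_0,\qquad U_{t+1}=U_t+\frac{\Delta_{t+1}}{Z_{t+1}} .
$$

We claim that, for $0\le t\le l$,

$$
\hat Y_{t+1}\preceq Z_{t+1}U_t\qquad\text{and}\qquad Y_{t+1}\preceq Z_{t+1}U_{t+1}. \tag{13}
$$

Note that $Y_0=Z_0U_0$. Suppose $Y_h\preceq Z_hU_h$ for all $h\le t$. Since $U_h\preceq U_t$, we have $Y_h^{-1}\succeq Z_h^{-1}U_t^{-1}$. By (10) and (4), it follows that $C_t\preceq(Z_{t+1}-Z_t)U_t$. This proves the first inequality in (13). Adding $\Delta_{t+1}$ proves the second and completes the induction.

Now apply (9) with $U=\hat Y_{t+1}$, $V=Z_{t+1}U_t$ and $\Delta=\Delta_{t+1}$. It gives

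$$
\frac{\det U_{t+1}}{\det U_t}\le\frac{\det Y_{t+1}}{\det\hat Y_{t+1}} .
$$

Consequently,

$$
\Pi_l=\frac{\det Y_{l+1}}{\det Y_0}\prod_{t=0}^l\frac{\det\hat Y_{t+1}}{\det Y_{t+1}}
\le\frac{\det Y_{l+1}}{\det Y_0}\cdot\frac{\det U_0}{\det U_{l+1}}
\le Z_{l+1}^m\le Z^m .
$$

Together with (11), this proves (a).

*Step 3: necessity.* If $\mathcal M(A)=1$, then (b) holds because $Z>1$. Otherwise, pass to the quotient by the invariant subspace of the eigenvalues with $|\lambda|\le1$. The quotient plant is mean-square stabilizable, and the determinant of its state matrix has modulus $\mathcal M(A)$.

Apply (a) to it with $M=0$, $R=0$ and $Q=I$. Taking each coordinate vector as initial state shows that $\operatorname{tr}P_N\to0$. Hence $\det P_N\to0$, which forces $\mathcal M(A)^2<Z^m$.

*Step 4: extremal plants.* Apply Theorem 1 to the $r$ packets due at time $D$, with $n=1$, $N=D+1$, $Q=1$ and all $G_{i,k}=1$. Comparing (6) with (4) gives $W_k=Z_{D+1-k}$.

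After a time shift, this provides the following *cancellation rule*. Given a number $z$ known at time $l-D$, the payloads due at time $l$ can be chosen so that

$$
z+w(l)=\varepsilon_l\,z,\qquad E\,\varepsilon_l^2=1/Z, \tag{14}
$$

where $\varepsilon_l$ depends only on the reports of the packets due at $l$.

Consider the single-input plant

$$
\chi(l+D+1)=a\,\chi(l)+w(l),\qquad x(k)=(\chi(k),\dots,\chi(k+D))' . \tag{15}
$$

It is controllable. Its poles are the roots of $\lambda^{D+1}=a$, so its Mahler measure is $a$.

Let the payloads due before time $D$ be zero. For $l\ge D$, the number $\chi(l)$ is a component of $x(l-D)$, so we can apply (14) with $z=a\chi(l)$. Since $\chi(l)$ is $\mathcal F_{l-D}$-measurable, it is independent of $\varepsilon_l$. Therefore

$$
E\,\chi(l+D+1)^2=\frac{a^2}{Z}\,E\,\chi(l)^2 ,
$$

and the plant is stabilized when $a^2<Z$.

For $m$ inputs, take $m$ copies of (15), one for each coordinate of the payload. Part (b) gives the converse. ∎

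By (14), $1/Z$ is the least mean-square error with which the network can deliver one unit command announced $D$ steps ahead. Theorem 2 says that this number bounds the stabilizable instability of plants of every order.

The recursion (4) also shows when acknowledgements raise the limit. Since $1\le Z_{t+1-j}\le Z_t$,

$$
1+\sum_i s_i\ \le\ Z\ \le\ \prod_i(1+s_i)=\prod_i p_i^{-1}.
$$

The first inequality is strict exactly when $\nu_{ij}>0$ for some $i$ and some $j\le d_i-\min_{i'}d_{i'}$. In words, news about a packet must come back while a faster path can still deliver a correction at the same due time.

Keeping only the term $j=d_i+1$ in (4) gives $Z\le1+\sum_i1/\nu_{i,d_i+1}$. Growth faster than linear in $r$ therefore requires that, on some paths, almost no uncertainty remains at the due time.

## 5. The instability that co-design always overcomes

The next proof uses a predictor in the manner of Artstein (1982). It also uses the triangular form of Wonham (1967), as Xiao et al. (2012) do for undelayed channels.

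**Theorem 3.** *Consider the network of Section 2.*

*(a) If $(A,B)$ is stabilizable and $\mathcal M(A)^2<\zeta$, then some admissible controller gives $\sum_kE(|x(k)|^2+|u(k)|^2)<\infty$ for every $x(0)$.*

*(b) The scalar plant $A=a$, $B=1$ is not mean-square stabilizable if $a^2\ge\zeta$.*

*Proof.* In Steps 1 and 2 we assume that $B=b$ is a single column, that $(A,b)$ is controllable, and that all eigenvalues satisfy $|\lambda|\ge1$.

*Step 1: a quadratic form.* Choose $\gamma\in(0,1)$ with $\kappa:=\gamma^{-n}\mathcal M(A)^2<\zeta$, and put $b_t=A^{-t}b$. For $c$ in the probability simplex of $\mathbb R^r$ define

$$
W(c)=\sum_ic_i\sum_{t>d_i}\gamma^{\,t-d_i}\,b_tb_t',\qquad
\eta_i(c)=\sum_j\nu_{ij}\,|b_{d_i+1-j}|^2_{W(c)^{-1}} .
$$

The series converges because $b_t$ grows at most polynomially. Controllability gives $W(c)\succ0$. Hence each $\eta_i$ is continuous and positive on the simplex.

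Apply Brouwer's theorem to the map that sends $c$ to the normalization of $(1/\eta_i(c))_i$. It gives a vector $c$ with positive entries and a number $\theta>0$ such that $c_i\eta_i(c)=\theta$ for all $i$. Fix this $c$, and write $\|z\|=|z|_{W^{-1}}$. Shifting the series gives

$$
W_+:=W+\sum_ic_i\,b_{d_i}b_{d_i}'=\gamma^{-1}AWA' . \tag{16}
$$

We claim that $\theta<1$. By (16), all singular values of $\gamma^{-1/2}W^{-1/2}AW^{1/2}$ are at least $1$. Their product is $\sqrt\kappa$, so each is at most $\sqrt\kappa$. Thus $\|Az\|^2\le\zeta\|z\|^2$ for all $z$, and

$$
\eta_i\le\|b_{d_i}\|^2\sum_j\nu_{ij}\zeta^{\,j-1}.
$$

Using $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, and then (3), we get

$$
\kappa=\frac{\det W_+}{\det W}\ge1+\sum_ic_i\|b_{d_i}\|^2
\ge1+\theta\sum_i\Big(\sum_j\nu_{ij}\zeta^{\,j-1}\Big)^{-1}=1+\theta(\zeta-1).
$$

Since $\kappa<\zeta$, the claim follows.

*Step 2: the controller.* Call a process *square summable* if its second moments have a finite sum. For use in Step 3, add to the right side of the state equation a square summable, $\mathcal F_{k+1}$-measurable term $f(k)$. With $v_i=(1-p_i)u_i$, define

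$$
z(k)=x(k)+\sum_i\sum_{j=1}^{d_i}\mu_{i,k-j}(j)\,b_{d_i+1-j}\,v_i(k-j),\qquad
v_i(k)=-c_i\,b_{d_i}'W_+^{-1}Az(k).
$$

Substituting (1) and (2) gives

$$
z(k+1)-f(k)=Az(k)+\sum_ib_{d_i}v_i(k)+\sum_{i,j}\xi_{i,k+1-j}(j)\,b_{d_i+1-j}\,v_i(k+1-j).
$$

The orthogonality used in (8) applies again. Our choice of $v(k)$ is the minimizer in (7) for the vector $Az(k)$ and $H_i=1/c_i$, and (16) gives $|Az|^2_{W_+^{-1}}=\gamma\|z\|^2$. Therefore

$$
E\|z(k+1)-f(k)\|^2=\gamma E\|z(k)\|^2-\sum_i\frac{E\,v_i(k)^2}{c_i}
+\sum_{i,j}\nu_{ij}\|b_{d_i+1-j}\|^2\,E\,v_i(k+1-j)^2 .
$$

Sum over $k<N$. Each $E\,v_i(h)^2$ receives a total coefficient of at most $\eta_i-1/c_i=(\theta-1)/c_i<0$, so these terms can be dropped. Put $S_N=(\sum_{k\le N}E\|z(k)\|^2)^{1/2}$. Minkowski's inequality gives

$$
S_N\le\|z(0)\|+\sqrt\gamma\,S_N+\Big(\sum_kE\|f(k)\|^2\Big)^{1/2}.
$$

Hence $z$ is square summable. So are $v$, $w$ and $x$, because the variables $\mu$ are bounded.

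*Step 3: general plants.* Split off the modes with $|\lambda|<1$, which stay square summable under any square summable input. The remaining pair $(A_u,B_u)$ is controllable.

Let $\mathcal V_q$ be the smallest $A_u$-invariant subspace containing the first $q$ columns of $B_u$. In a basis adapted to $\mathcal V_1\subseteq\dots\subseteq\mathcal V_m$, block $q$ of the state obeys

$$
x_q(k+1)=A_{qq}x_q(k)+b_{qq}w_q(k)+\sum_{q'>q}\big(A_{qq'}x_{q'}(k)+b_{qq'}w_{q'}(k)\big),
$$

where $w_q$ is the $q$th coordinate of $w$.

If block $q$ is empty, set the $q$th coordinate of every payload to zero. Otherwise $(A_{qq},b_{qq})$ is controllable and $\mathcal M(A_{qq})\le\mathcal M(A)$, so we can use the controller of Step 2 on that coordinate. Proceeding from $q=m$ down to $q=1$, the last sum is a square summable term $f(k)$ of the kind allowed in Step 2. This proves (a).

*Step 4: scalar plants.* If $a^2\ge\zeta$, apply Theorem 1 as in Step 1 of the proof of Theorem 2, with $Q=1$. The scalars $G_{i,k}$ cancel in (6), so

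$$
W_k=W_{k+1}+\sum_{i:\,k+d_i<N}\Big(\sum_j\frac{\nu_{ij}}{W_{k+j}}\Big)^{-1}.
$$

Backward induction and (3) give $W_k\le\zeta^{N-k}$. Hence $E\,x(N)^2\ge(a^2/\zeta)^Nx(0)^2$ for every admissible controller, which proves (b). ∎

Theorems 2 and 3 solve Problem 1. They also show that, for every value of $\mathcal M^2$ in $[\zeta,Z^m)$, some controllable plant with $m$ inputs is mean-square stabilizable and some other is not. For one undelayed path, $\zeta=Z=1/p_1$, and with $m=1$ we recover the condition of Elia (2005).

## 6. Co-design over a shared lossy hop

Now let the paths have distinct delays $d_1<\dots<d_r$, share their first hop, and be reliable after it. All packets sent at time $k$ then have a common fate $\beta_k$. Assume that the $\beta_k$ are i.i.d. with $P[\beta_k=0]=p\in(0,1)$. There are no acknowledgements, and the controller measures only the plant state.

Commands that are lost or delivered together also appear in packetized predictive control (see Quevedo and Nešić, 2012). There an actuator buffer is overwritten by each new packet, whereas here the actuator still only adds what arrives.

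Let $Z^*$ be the value of (5) for $s_i=(1-p)/p$ and $\tau_i=d_1+1$.

**Theorem 4.** *Consider the shared-hop network and plants with $m\ge1$ inputs.*

*(a) Every mean-square stabilizable plant satisfies $\mathcal M(A)^2<p^{-rm}$.*

*(b) The plant formed by $m$ copies of (15) is mean-square stabilizable if $a^2<Z^*$.*

*(c) If $d_{i+1}-d_i>d_1$ for all $i<r$, then $Z^*=p^{-r}$, so the bound in (a) is sharp.*

*Proof.* (a) As in Step 3 of the proof of Theorem 2, we may assume that all eigenvalues satisfy $|\lambda|>1$. Reveal $\beta_k$ to the controller at time $k+1$, which can only help it. Regard everything sent at time $k$ as one packet on a single path of delay zero.

Apply Theorem 1 with $Q=I$. For the packet of time $k$, take a matrix $G$ whose columns form a basis of the sum of the ranges of the matrices $A^{N-1-k-d_i}B$ with $k+d_i<N$. Omit the packet if this space is zero. With $s=(1-p)/p$, equation (6) becomes

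$$
W_k=W_{k+1}+s\,G\,(G'W_{k+1}^{-1}G)^{-1}G'.
$$

Thus $\det W_k/\det W_{k+1}=(1+s)^{\operatorname{rank}G}\le p^{-rm}$. It follows that $P_N=(A^N)'W_0^{-1}A^N$ has $\det P_N\ge(p^{rm}\mathcal M(A)^2)^N$. Stabilizability requires $\det P_N\to0$, which proves (a).

(b) It suffices to treat $m=1$. We first show that the controller learns $\beta_h$ at time $h+d_1+1$, provided that the payloads on path 1 are never zero. At that time it reads from the plant state the input

$$
w(h+d_1)=\beta_hu_1(h)+\sum_{i>1}\beta_{h+d_1-d_i}\,u_i(h+d_1-d_i).
$$

The fates in the sum have indices smaller than $h$, so they are known by induction. Since $u_1(h)\ne0$, this determines $\beta_h$.

The packets due at a given time $l\ge D$ are sent at distinct times, so their fates are independent. Each fate becomes known at age $d_1+1$. The cancellation rule (14) is therefore available with $Z^*$ in place of $Z$.

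Use the controller from Step 4 of the proof of Theorem 2, with one change: whenever it prescribes $u_1(h)=0$, send $2^{-h}$ instead. The packet on path 1 is the last one sent for its due time, so the other payloads for that due time are unaffected. For $l\ge D$ we obtain

$$
\chi(l+D+1)=a\,\varepsilon_l\,\chi(l)+\delta_l,\qquad |\delta_l|\le2^{\,d_1-l}.
$$

Here $\varepsilon_l$ depends only on fates $\beta_h$ with $h\ge l-D$, while $\chi(l)$ depends only on those with $h<l-D$. Hence

$$
\big(E\,\chi(l+D+1)^2\big)^{1/2}\le\frac{a}{\sqrt{Z^*}}\big(E\,\chi(l)^2\big)^{1/2}+2^{\,d_1-l},
$$

and $E\,\chi(l)^2\to0$ when $a^2<Z^*$.

(c) Under the stated spacing, the intervals $I_i=\{d_i-d_1,\dots,d_i\}$ are pairwise disjoint. Then (5) gives $Z^*=(1+s)^r=p^{-r}$. ∎

As an example, take $r$ paths with loss probability $1/2$ and delays $d_i=2i-1$. Table 1 gives the supremum of $\mathcal M^2$ over the mean-square stabilizable single-input plants. In its second row only consecutive intervals $I_i$ meet, so (5) counts the independent sets of a path graph and gives the Fibonacci number $F_{r+2}$.

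| Losses | Acknowledgements | Supremum of $\mathcal M^2$ | Value for $r=10$ |
|---|---|---|---|
| independent | none | $r+1$ | 11 |
| independent | after 4 steps | $F_{r+2}$ | 144 |
| independent | after 2 steps | $2^r$ | 1024 |
| shared first hop | none | $2^r$ | 1024 |

*Table 1. Exact limits for four networks with the same delays and loss probabilities.*

In particular, for $r=10$ the plant (15) with $a=30$ can be stabilized when all paths fail together. No controller or routing policy stabilizes it when the same paths fail independently and are not acknowledged. This comparison concerns suitable plants, and we do not claim that correlation helps every plant.

## 7. Conclusion

For independent lossy paths and an actuator that adds its packets, co-design stabilizes every stabilizable plant with $\mathcal M^2<\zeta$ and no $m$-input plant with $\mathcal M^2\ge Z^m$. Both constants are sharp. With fixed acknowledgement delays, the odds of two paths multiply in $Z$ exactly when the slower packet is acknowledged by the time the faster one with the same due time is sent. A shared lossy hop provides such information without any acknowledgement protocol.

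For a shared hop with closely spaced delays, we have shown only that the limit lies between $(Z^*)^m$ and $p^{-rm}$. Its exact value remains open, as does the limit for partially overlapping paths.

## References

Artstein, Z. (1982). Linear systems with delayed controls: a reduction. *IEEE Transactions on Automatic Control*, 27(4), 869–879.

Di Girolamo, G.D. and D'Innocenzo, A. (2019). Codesign of controller, routing and scheduling in WirelessHART networked control systems. *International Journal of Robust and Nonlinear Control*, 29.

Di Girolamo, G.D., D'Innocenzo, A., and Di Benedetto, M.D. (2015). Co-design of controller and routing redundancy over a wireless network. arXiv:1508.05217.

Elia, N. (2005). Remote stabilization over fading channels. *Systems & Control Letters*, 54(3), 237–249.

Gupta, V., Dana, A., Hespanha, J., Murray, R., and Hassibi, B. (2009). Data transmission over networks for estimation and control. *IEEE Transactions on Automatic Control*, 54(8), 1807–1819.

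Li, J., Lu, J., and Su, W. (2024). Mean-square stability and stabilizability for LTI and stochastic systems connected in feedback. arXiv:2402.04074.

Li, L. and Zhang, H. (2016). Stabilization of discrete-time systems with multiplicative noise and multiple delays in the control variable. *SIAM Journal on Control and Optimization*, 54(2), 894–917.

Mesquita, A., Hespanha, J., and Nair, G. (2012). Redundant data transmission in control/estimation over lossy networks. *Automatica*, 48.

Quevedo, D.E. and Nešić, D. (2012). Robust stability of packetized predictive control of nonlinear systems with disturbances and Markovian packet losses. *Automatica*, 48(8), 1803–1811.

Ranade, G. and Sahai, A. (2019). Control capacity. *IEEE Transactions on Information Theory*, 65(1), 235–254. arXiv:1701.04187.

Schenato, L., Sinopoli, B., Franceschetti, M., Poolla, K., and Sastry, S. (2007). Foundations of control and estimation over lossy networks. *Proceedings of the IEEE*, 95(1), 163–187.

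Schweizer, M. (1995). Variance-optimal hedging in discrete time. *Mathematics of Operations Research*, 20(1), 1–32.

Tan, C., Li, L., and Zhang, H. (2015). Stabilization of networked control systems with both network-induced delay and packet dropout. *Automatica*, 59, 194–199.

Wonham, W.M. (1967). On pole assignment in multi-input controllable linear systems. *IEEE Transactions on Automatic Control*, 12(6), 660–665.

Xiao, N., Xie, L., and Qiu, L. (2012). Feedback stabilization of discrete-time networked systems over fading channels. *IEEE Transactions on Automatic Control*, 57(9), 2176–2189.
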